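# Why Is the One-Shot Build Rule Optimal? A Short Proof for the Known-Parameter Separable Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing recurring tasks can pay to build a reusable tool, but the attempt may be rejected, postponed, or repeated. Xu, Wilder, and Singh (2026) study a finite-horizon model with known parameters, i.i.d. task types, independent build attempts, and tools that each serve one type and are not worth rebuilding. They prove that it is optimal to build a missing tool when a single attempt would pay for itself in expectation, and to patch otherwise. Their proof decomposes a Bellman equation by induction and then analyzes a nonlinear recursion. We prove the same theorem, under the same assumptions, with no dynamic program and no induction. Charging the expected cost of attempts to the moment of admission bounds a policy's saving on each type through its admission time alone. The one-shot rule then maximizes this charged value on every sample path. The argument also yields the optimal value and the exact cost gap of the Build First policy in that model.

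## 1 Introduction

Agents that turn solved tasks into reusable tools must decide when a tool is worth its cost. Xu et al. (2026) formalize this as a sequence of choices among patching the current task, reusing an admitted tool, and building a candidate that may fail admission. Their main theorem concerns a separable model: parameters are known, task types are i.i.d., attempts are independent, each tool serves one type, and rebuilding an admitted tool is no better than reusing it. The theorem says that the optimal decision follows the sign of a score that values one attempt as if no other were possible. This paper addresses a question raised by that result: *why can the agent ignore its options to wait and to retry?*

The original proof answers by computing the value of those options. It shows by induction that the optimal value of a library splits across types. It then follows a nonlinear recursion up to a threshold and proves that the recursion stays above the threshold afterward. To our knowledge, this is the only earlier proof.

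The options never need to be valued. If an attempt is admitted with probability $q$, then in expectation every policy pays for $1/q$ attempts per admission, however it schedules them. A tool therefore has a fixed effective price, while its benefit shrinks as the horizon approaches. It is best to obtain the tool as early as possible, unless even that is too late to recover the price. The one-shot rule does exactly this.

**Summary of Contributions.** The results are due to Xu et al. (2026) and concern their separable model. Our contribution is the argument, which has two uses.

**(1) A direct proof of optimality.** We prove their Theorem 1 from one expectation bound and one pathwise comparison. The proof covers all causal policies, including randomized and history-dependent ones, and every way of breaking ties.

**(2) The remaining exact formulas as consequences.** The optimal value, its decomposition across types, the sign of the advantage of building, and the Build-First cost gap all follow from the value formula that the proof produces.

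Section 2 credits the ideas we use, and Section 3 states the model. Section 4 gives the results and the entire proof of the main theorem. The appendix derives the consequences, none of which is used in that proof.

## 2 Related Work

Our argument connects the theory of tool acquisition with amortized proofs of index rules and with standard sample-path methods.

**Acquisition of reusable tools.** The model and the score come from Xu et al. (2026), whose proof occupies their Appendices A.3 and A.4. The effective price of a tool also appears there, both as the threshold of their recursion and in their bound on over-building. They also observe that the score falls as the horizon shrinks. We use the price to account for the cost of an arbitrary policy, after which this monotonicity suffices.

**Amortized proofs of index rules.** The closest methodological precursor is the proof by Kleinberg et al. (2016) of Weitzman's (1979) rule for Pandora's box. It builds on the prevailing-charge proof of the Gittins index theorem (Weber, 1992). Kleinberg et al. fold inspection costs into prizes, bound the adjusted prize pathwise, and check that the index rule attains the bound. We borrow this plan. Indeed, our quantity $g_j(t)$ is Weitzman's reservation value for a two-outcome box whenever it is nonnegative and the net build cost is positive. The present setting adds random build opportunities, rewards from later reuse, and net build costs of either sign. We handle these directly and invoke no index theorem.

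**Retries and sample-path comparisons.** Replacing a repeatable trial by its cost divided by its success probability is classical; Han et al. (2026) give a recent instance in instructional sequencing. Drawing potential outcomes before a policy acts is standard in bandit theory (Lattimore & Szepesvári, 2020). The conclusion also resembles the monotone case of optimal stopping, in which a one-step comparison is optimal (Chow et al., 1971). We claim none of these devices as new.

## 3 Problem Setup

This section restates the separable model of Xu et al. (2026, Assumption 1 and Appendix A.2) and fixes notation.

### 3.1 Problem Formulation

In each period $t=1,\dots,T$, the agent sees a task type $X_t\in[K]$ and takes one action. A type is *active* if a tool for it was admitted in an earlier period, and *inactive* otherwise. The library starts empty. All savings are measured relative to patching.

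**Assumption 1** (Separable stochastic admission)**.** *The types are i.i.d. with $\mathbb P(X_t=j)=p_j>0$. On a task of type $j$, the available actions are as follows.*

1. ***Patch*** *saves $0$.*
2. ***Reuse*** *requires $j$ to be active and saves $s_j>0$ in conditional expectation.*
3. ***Build*** *costs $b_j>0$ and draws a pair $(R,I)$ from a fixed law $\mu_j$, independently of the past and of future arrivals. The current task saves $R$, which has mean $\rho_j$. The candidate is admitted if $I=1$, which has probability $q_j\in(0,1]$. The variables $R$ and $I$ may be dependent.*

*Admission makes $j$ permanently active and affects no other type. Rejection leaves the library unchanged. All parameters are known, and $\rho_j-b_j\le s_j$.*

A policy is *causal* if each action depends only on the current type, past observations, and private randomness.

### 3.2 Key Quantities

We need the objective and the score that determines the rule. Throughout, $[x]_+=\max\{x,0\}$.

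**Definition 1** (Cost and net saving)**.** *Let $J_T(\pi)$ be the expected total cost of a policy $\pi$, and let $S_T(\pi)$ be its expected total saving minus its expected build costs.*

The sum $J_T(\pi)+S_T(\pi)$ is the expected cost of always patching. Minimizing $J_T$ is therefore the same as maximizing $S_T$.

**Definition 2** (Acquisition score)**.** *With $n$ periods left, counting the current one, the score of type $j$ is*

$$\Psi_j(n):=\rho_j-b_j+q_j(n-1)p_js_j. \tag{1}$$

This is the expected net saving from one attempt now, followed by reuse if it is admitted and by patching if it is not.

**Scope.** We make no claim about unknown parameters, tools that transfer across types, or the learned controller that Xu et al. (2026) evaluate experimentally.

## 4 Theory

This section proves the optimality theorem and then states its consequences.

### 4.1 Exact Finite-Horizon Optimal Policy

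Call a causal policy a *score policy* if it always reuses on active types and, on an inactive type $j$ with $n$ periods left, builds when $\Psi_j(n)>0$ and patches when $\Psi_j(n)<0$. It may do either when $\Psi_j(n)=0$.

**Theorem 1** (Optimal acquisition; Xu et al., 2026, Theorem 1)**.** *Under Assumption 1, every score policy minimizes $J_T$ over all causal policies.*

*Proof.* Attach to each task the outcome that a build would have. That is, draw i.i.d. triples $(X_t,R_t,I_t)$ with $(R_t,I_t)\sim\mu_{X_t}$, independently of all other randomness, and reveal $(R_t,I_t)$ only if the agent builds in period $t$. Each build still sees a fresh draw, so no policy's expected cost changes.

Fix any causal policy and a type $j$. Let $\alpha_j$ be the period in which the policy first has a type-$j$ tool admitted, and let

$$\tau_j:=\min\{t\le T: X_t=j,\ I_t=1\}.$$

Each is $\infty$ if there is no such period. Admission in period $t$ requires $X_t=j$ and $I_t=1$, so $\alpha_j\ge\tau_j$. Define

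$$g_j(t):=(T-t)p_js_j-\frac{b_j-\rho_j}{q_j}=\frac{\Psi_j(T-t+1)}{q_j}\quad(1\le t\le T),\qquad g_j(\infty):=0 .$$

We drop the index $j$ from these quantities and from the parameters.

*Step 1: charge attempts to the admission.* Let $Y_t$ be the net saving in period $t$ if $X_t=j$, and $0$ otherwise. Let $B_t$ be the event that $j$ arrives inactive in period $t$ and the policy builds. The policy decides before seeing $(R_t,I_t)$, so given $B_t$ the mean net saving is $\rho-b$, and $\mathbb P(\alpha=t)=q\,\mathbb P(B_t)$. The type arrives active with probability $p\,\mathbb P(\alpha<t)$, and then any action has mean net saving at most $\max\{0,s,\rho-b\}=s$. Patching an inactive type contributes nothing. Hence

$$\mathbb E[Y_t]\le\frac{\rho-b}{q}\,\mathbb P(\alpha=t)+ps\,\mathbb P(\alpha<t).$$

When $\alpha$ is finite, exactly $T-\alpha$ periods satisfy $\alpha<t$. Summing over $t$ therefore gives

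$$\mathbb E\Big[\sum_{t=1}^T Y_t\Big]\le\mathbb E[g(\alpha)]. \tag{2}$$

A score policy attains equality, because it always reuses on active types.

*Step 2: compare admission times.* Either $\alpha=\infty$ and $g(\alpha)=0$, or $\tau\le\alpha\le T$ and $g(\alpha)\le g(\tau)$. Thus, on every sample path,

$$g(\alpha)\le[g(\tau)]_+. \tag{3}$$

A score policy attains equality here too. If $g(\tau)>0$, then $j$ arrives inactive in period $\tau$ with a positive score, so the policy builds and $\alpha=\tau$. Otherwise the right side is $0$, while $g(\alpha)\ge0$ because the policy never builds at a negative score.

Summing (2) and (3) over types shows that every causal policy $\pi$ satisfies

$$S_T(\pi)\le\sum_{j=1}^K\mathbb E\big[[g_j(\tau_j)]_+\big], \tag{4}$$

with equality for every score policy. The right side does not depend on $\pi$. ∎

**Interpretation.** The value $g_j(t)$ is the benefit of owning the tool after period $t$, less the effective price $(b_j-\rho_j)/q_j$. The agent cannot foresee the earliest feasible admission time $\tau_j$. By trying at every opportunity with a positive score, it nevertheless catches $\tau_j$ whenever that admission is profitable.

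Solving $\Psi_j(n)>0$ gives the threshold form of the rule. The score is positive for all $n\ge1$ if $b_j<\rho_j$, and otherwise exactly when $n\ge 2+\lfloor (b_j-\rho_j)/(q_jp_js_j)\rfloor$.

### 4.2 Exact Optimal Value

The time $\tau_j$ is geometric with parameter $p_jq_j$, cut off at the horizon. The $j$th term of (4) is therefore $V_j(T)$, where

$$V_j(n):=p_j\sum_{t=1}^{n}(1-p_jq_j)^{t-1}\,[\Psi_j(n-t+1)]_+, \tag{5}$$

with the conventions $V_j(0)=0$ and $0^0=1$.

**Corollary 2** (Optimal value and advantage of building)**.** *Under Assumption 1, suppose that $n$ periods remain, the next type has not been seen, and $L$ is the set of active types. The optimal expected net saving is*

$$W_n(L)=\sum_{j\in L}np_js_j+\sum_{j\notin L}V_j(n).$$

*If an inactive type $j$ then arrives, the advantage of building over patching, with optimal play afterward, is*

$$A_j(n)=\Psi_j(n)-q_jV_j(n-1).$$

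*It is positive, zero, or negative exactly when $\Psi_j(n)$ is.*

The prescribed action is thus strictly better whenever the score is nonzero. Appendix A.1 gives the derivation.

### 4.3 Exact Gap of Build First

The Build First policy $\pi^{\mathrm{BF}}$ builds on the first arrival of each type. Afterward it reuses if that candidate was admitted and patches if it was not. Let $\pi^*$ be any score policy.

**Theorem 3** (Build-First cost gap; Xu et al., 2026, Theorem 2)**.** *Under Assumption 1,*

$$J_T(\pi^{\mathrm{BF}})-J_T(\pi^*)=\sum_{j=1}^K\sum_{u=1}^Tp_j(1-p_j)^{u-1}\,\ell_j(T-u+1), \tag{6}$$

*where*

$$\ell_j(n):=\begin{cases}-\Psi_j(n),&\Psi_j(n)\le0,\\ (1-q_j)V_j(n-1),&\Psi_j(n)>0.\end{cases}$$

Both cases are nonnegative. The first is the loss from an attempt that should not be made, and the second is the loss from giving up after a rejection. Appendix A.2 obtains (6) by conditioning the right side of (4) on the first arrival.

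### 4.4 Connection to the Bellman Proof

Each main step of the original proof is either replaced by an elementary observation or no longer needed.

| Step in Xu et al. (2026) | Counterpart here |
|---|---|
| Induction showing that the optimal value of a library splits across types | Linearity of expectation |
| Nonlinear recursion for the value of activating a type, solved by induction up to a threshold | $\mathbb P(\alpha=t)=q\,\mathbb P(B_t)$, summed over $t$ |
| Invariant-region argument beyond the threshold | $\alpha\ge\tau$, and $g$ decreases on $\{1,\dots,T\}$ |
| Separate cases $b>\rho$ and $b\le\rho$ | Not needed |

The logical order is also reversed. The decomposition of $W_n$ and the sign of $A_j(n)$ are the two facts from which the original proof deduces optimality. Here both follow from it.

## 5 Conclusion

In the known-parameter separable model, the one-shot score is optimal for two reasons. Every causal policy pays the same expected price per admission, and a score policy obtains each profitable admission at the earliest feasible time. These two facts prove the theorem of Xu et al. (2026) in full.

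**Potential extensions.** The proof of Theorem 1 does not need stationary demand. Suppose arrivals are independent with known probabilities $p_{j,t}$, and the rest of Assumption 1 holds. Replace $p$ by $p_{j,t}$ in the bound on $\mathbb E[Y_t]$, and replace $(T-t)p_j$ by $\sum_{u=t+1}^Tp_{j,u}$ in both the score and $g_j(t)$. The function $g_j$ remains nonincreasing on $\{1,\dots,T\}$, so both steps go through and the modified rule is optimal. Unknown demand is different, because an arrival can raise the estimated value of a tool. Xu et al. (2026, Appendix A.7) show that waiting can then beat building at a positive score.

## Appendix

## A Proofs of the Consequences

This appendix derives Corollary 2 and Theorem 3 using the triples $(X_t,R_t,I_t)$ from the proof of Theorem 1.

### A.1 Proof of the Optimal Value Formula

*Proof of Corollary 2.* The remaining periods form a fresh instance with horizon $n$ and initial active set $L$. A type $j\in L$ contributes at most $np_js_j$ in expectation, with equality under reuse. For $j\notin L$, Steps 1 and 2 apply with $T=n$, since they never use the status of other types. They bound the contribution of $j$ by

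$$\mathbb E\big[[g_j(\tau_j)]_+\big]=\sum_{t=1}^np_jq_j(1-p_jq_j)^{t-1}\,\frac{[\Psi_j(n-t+1)]_+}{q_j}=V_j(n).$$

A score policy attains all these bounds at once, which proves the formula for $W_n(L)$.

Relative to patching, building on an inactive type $j$ gains $\rho_j-b_j$ in expectation now and adds $j$ to $L$ with probability $q_j$. Hence

$$A_j(n)=\rho_j-b_j+q_j\big(W_{n-1}(L\cup\{j\})-W_{n-1}(L)\big)=\Psi_j(n)-q_jV_j(n-1).$$

By (5),

$$q_jV_j(n-1)=\sum_{t=1}^{n-1}p_jq_j(1-p_jq_j)^{t-1}\,[\Psi_j(n-t)]_+ .$$

The weights are nonnegative and sum to at most one, and $\Psi_j(n-t)<\Psi_j(n)$ in every term. If $\Psi_j(n)\le0$, all terms vanish, so $V_j(n-1)=0$ and $A_j(n)=\Psi_j(n)$. If $\Psi_j(n)>0$, the sum is strictly less than $\Psi_j(n)$, so $A_j(n)>0$. ∎

### A.2 Proof of the Build-First Cost Gap

*Proof of Theorem 3.* Fix a type $j$ and drop its index. The expected net saving of $\pi^*$ on this type is $\mathbb E[[g(\tau)]_+]$. We compare $[g(\tau)]_+$ with the net saving of Build First on the same type. Both are zero if the type never arrives.

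Condition on a first arrival in period $u$, which has probability $p(1-p)^{u-1}$, and put $n=T-u+1$. Build First has conditional expected net saving $\Psi(n)$.

With conditional probability $q$ we have $I_u=1$, so $\tau=u$ and $[g(\tau)]_+=[\Psi(n)]_+/q$. Otherwise $\tau$ is determined by the $n-1$ later triples, which are independent of the conditioning. Since $g(u+t)=\Psi(n-t)/q$, the conditional mean of $[g(\tau)]_+$ is then $V(n-1)$. The difference of conditional means given $u$ is therefore

$$[\Psi(n)]_++(1-q)V(n-1)-\Psi(n).$$

This equals $\ell_j(n)$, because $V(n-1)=0$ whenever $\Psi(n)\le0$, as shown in Appendix A.1. Averaging over $u$ and summing over types gives $S_T(\pi^*)-S_T(\pi^{\mathrm{BF}})$, which is the left side of (6). ∎
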